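\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\np}{\mathrm{np}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\ax}[1]{\textsf{#1}}

\begin{document}
\title{A Short Completeness Proof for the Logic of Probabilistic Simulation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Completeness Proof for Probabilistic Simulation Models}
\institute{}
\maketitle

\begin{abstract}
Ibeling axiomatized the valid Boolean combinations of integer linear inequalities among probabilities of counterfactuals, where counterfactuals are evaluated by intervening on a probabilistic Turing machine. The theorem covers the class of all such machines and the class of those that halt almost surely under every intervention. We give a short, self-contained proof of soundness and weak completeness for both classes, with the same axioms. The original proof imports two other completeness theorems, one for the conditional logic of programs and one for linear inequalities. We use neither. We avoid the first by keeping all auxiliary computation in the finite control, which no intervention can reach. We avoid the second by reading a maximal consistent set as a probability with values in an ordered group, and making finitely many of these values rational, one at a time.
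\end{abstract}

\section{Introduction}
A causal model gives meaning to a subjunctive conditional through an \emph{intervention}: the antecedent is forced to hold, and the consequent is then checked. The model is often a system of structural equations \cite{Pearl}, but it can also be a program, some of whose variables are held fixed while it runs \cite{Icard}. The conditional logic of programs was axiomatized in \cite{II18}. Ibeling \cite{Ibeling} added coin flips to the programs and linear inequalities among probabilities to the language, following \cite{FHM}. The main result of that paper (its Theorem 1) is a sound and complete axiomatization, both for arbitrary programs and for almost-surely halting ones. Later work treats polynomial inequalities over a more restricted class of programs \cite{II20}.

The proof in \cite{Ibeling} draws on earlier work at three points. For soundness, it uses code from \cite{II18} by which a program detects the intervention it is running under. For completeness, it derives a normal form and invokes the completeness of the calculus of linear inequalities \cite[Sect.~4]{FHM}, itself proved by Farkas-type theorems of the alternative. It then invokes the completeness theorem of \cite{II18} to obtain programs with bounded memory, so that a random choice among them can be computed on unused tape.

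Here we prove the same theorem without any of these. A \emph{clock} replaces the detection of interventions and handles both classes at once (Lemma~\ref{clock}). A maximal consistent set settles all comparisons in advance (Lemma~\ref{group}), after which the only fact about linear inequalities that we need follows from the density of $\mathbb{Q}$ (Lemma~\ref{signs}). Finally, a random choice made in the \emph{finite control} can combine arbitrary programs, so no canonical programs are required (Lemma~\ref{lottery}). We do not treat the separate $\mathsf{NP}$-completeness theorem of \cite{Ibeling}.

We retain the use of state descriptions from \cite{FHM,Ibeling}, and from \cite{Ibeling} the ideas of hard-wiring random bits and of choosing a deterministic program at random. The other tools are classical. The passage from a logic to an ordered group and then to $\mathbb{Q}$ is familiar from Chang's completeness proof for {\L}ukasiewicz logic \cite{Chang}. Lemma~\ref{signs} is a form of a theorem of Gurevich and Kokorin \cite{GK}, and its proof is Fourier--Motzkin elimination. That method is used in \cite{IIMM} to prove a related propositional probability logic complete. There the elimination is derived inside the calculus, whereas we perform it in the ordered group. Finite-state sampling of rational distributions is also well known \cite{KY,FPS}. Our contribution is the shorter proof that results from combining these tools, and we prove every lemma that we use.

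\section{Probabilistic Simulation Models and the Logical Language}
The definitions in this section are those of \cite{Ibeling}.

\subsection{Simulation Models}
A \emph{non-probabilistic simulation model} is a deterministic Turing machine, started on an empty memory tape whose squares hold binary variables $X_1,X_2,\dots$. A \emph{probabilistic simulation model} has, in addition, a read-only tape $\rr\in\{0,1\}^\infty$ of independent fair bits. We write $\M_\np$ and $\M$ for these two classes. The \emph{outcome} of a run is its final memory tape if it halts, and divergence otherwise.

\begin{definition}[Intervention \cite{Icard}]
Let $\alpha$ assign binary values to finitely many memory squares. The machine $\mathcal{I}_\alpha(\T)$ writes these values and then behaves as $\T$, except that later writes to those squares have no effect.
\end{definition}

Thus an intervention acts on the memory tape alone. It cannot overwrite the control state or the random tape.\footnote{We let a machine take a step that leaves its memory tape and memory head unchanged. If every step must write and move, one can instead rewrite the scanned symbols while moving right and then back. This has no net effect under any intervention.}

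\subsection{The Basic Language}
\subsubsection{Syntax}
A \emph{conditional} is an expression $\langle\alpha\rangle\beta$. Its \emph{antecedent} $\alpha$ is an intervention, written as an ordered and possibly empty conjunction of literals in distinct variables. Its \emph{consequent} $\beta$ is a propositional formula in the $X_i$. The basic language $\LL_\np$ consists of the Boolean combinations of conditionals. We fix a tautology $\top\in\LL_\np$ and write $\bot$ for its negation.

\subsubsection{Semantics}
For $\T\in\M_\np$, we put $\T\models\langle\alpha\rangle\beta$ when $\mathcal{I}_\alpha(\T)$ halts with a memory tape satisfying $\beta$. For $\T\in\M$, we put $\T,\rr\models\langle\alpha\rangle\beta$ when the same happens with random tape $\rr$. The connectives are classical, so all the conditionals in a formula are evaluated on the same $\rr$.

\subsection{Adding Probabilities}
\subsubsection{Syntax}
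A \emph{term} is an expression $t=a_1\PP(\psi_1)+\dots+a_n\PP(\psi_n)$ with $a_i\in\mathbb{Z}$ and $\psi_i\in\LL_\np$. An \emph{inequality} is an expression $t\le c$ with $c\in\mathbb{Z}$. The language $\LL$ consists of the Boolean combinations of inequalities. We read $t\ge c$ as $-t\le -c$ and $t<c$ as $\lnot(t\ge c)$. An equation is a conjunction of two opposite inequalities, with all terms moved to the left.

\subsubsection{Semantics}
For $\T\in\M$, let $\PP_\T(\psi)$ be the fair-coin measure of $\{\rr:\T,\rr\models\psi\}$. This set is measurable: it is open when $\psi$ is a conditional, because a halting run reads finitely many bits, and in general it is a Boolean combination of open sets. For $\varphi\in\LL$, we put $\T\models\varphi$ when $\varphi$ is true with $\PP$ read as $\PP_\T$.

\subsection{Almost-Surely Halting Simulations}
Let $\M^\downarrow_\np\subseteq\M_\np$ consist of the machines that halt under every intervention, and let $\M^\downarrow\subseteq\M$ consist of those that halt with probability $1$ under every intervention. From now on $\dagger$ is either blank (the \emph{general case}) or $\downarrow$ (the \emph{halting case}). We write $\models^\dagger_\np\psi$ when every machine in $\M^\dagger_\np$ satisfies $\psi$.

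\begin{lemma}\label{clock}
If $\models^\dagger_\np\psi$ and $\T\in\M^\dagger$, then $\T,\rr\models\psi$ for almost every $\rr$.
\end{lemma}
\begin{proof}
Fix $\rr$, and consider the runs of $\T$ on $\rr$ under the finitely many antecedents in $\psi$. In the halting case we may assume that all of them halt, by discarding a null set of $\rr$. Choose $n$ so that each of these runs that halts does so within $n$ steps of $\T$.

Let $\T'$ be the non-probabilistic machine that imitates $\T$ on $\rr$ for $n$ steps. It keeps the step count, the position of the random-tape head and the finitely many accessible bits of $\rr$ in its finite control. If $\T$ has not halted by then, $\T'$ loops forever in the general case and halts in the halting case. Then $\T'\in\M^\dagger_\np$, so $\T'\models\psi$. Under each antecedent in $\psi$, the machine $\T'$ has the same outcome as $\T$ on $\rr$. Hence $\T,\rr\models\psi$. \qed
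\end{proof}

\section{Axiomatic Systems}
We now recall the systems \ax{AX} and $\ax{AX}^\downarrow$ of \cite{Ibeling}, which differ only in the side condition of \ax{Dist}.

\begin{definition}
The system $\ax{AX}^\dagger$ has three parts. Below, $\psi,\chi,\psi_i\in\LL_\np$, the letters $t,t'$ denote terms, and all constants are integers.
\begin{enumerate}
\item \ax{PC}: the propositional tautologies of $\LL$, and modus ponens.
\item \ax{Prob}:
\[
\begin{array}{r@{\quad}l}
\ax{NonNeg}. & \PP(\psi)\ge 0\\
\ax{Norm}. & \PP(\top)=1\\
\ax{Add}. & \PP(\psi\land\chi)+\PP(\psi\land\lnot\chi)=\PP(\psi)\\
\ax{Dist}. & \PP(\psi)=\PP(\chi),\text{ provided }\models^\dagger_\np\psi\leftrightarrow\chi.
\end{array}
\]
\item \ax{Ineq}:
\[
\begin{array}{r@{\quad}l}
\ax{Zero}. & (t\le c)\leftrightarrow(t+0\PP(\psi)\le c)\\
\ax{Permutation}. & (t\le c)\leftrightarrow(t'\le c),\text{ for $t'$ a reordering of $t$}\\
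\ax{AddIneq}. & \bigl(\sum_i a_i\PP(\psi_i)\le c\bigr)\land\bigl(\sum_i a'_i\PP(\psi_i)\le c'\bigr)\\
 & \qquad\rightarrow\bigl(\sum_i(a_i+a'_i)\PP(\psi_i)\le c+c'\bigr)\\
\ax{Mult}. & (t\le c)\rightarrow(bt\le bc),\text{ for }b>0\\
\ax{Dichotomy}. & (t\le c)\lor(t\ge c)\\
\ax{Mono}. & (t\le c)\rightarrow(t<b),\text{ for }b>c.
\end{array}
\]
\end{enumerate}
\end{definition}

\begin{theorem}[Ibeling \cite{Ibeling}]\label{main}
A formula of $\LL$ is provable in \ax{AX} if and only if it holds in every model in $\M$. It is provable in $\ax{AX}^\downarrow$ if and only if it holds in every model in $\M^\downarrow$.
\end{theorem}
\begin{proof}
\ax{Dist} is sound by Lemma~\ref{clock}, applied to $\psi\leftrightarrow\chi$. The rest of the system is sound by the basic properties of measures and real numbers.

For completeness, let $\varphi$ be $\ax{AX}^\dagger$-consistent, and extend it to a maximal consistent set $\Gamma$. It suffices to find a model in $\M^\dagger$ that agrees with $\Gamma$ on the inequalities occurring in $\varphi$. We first interpret $\Gamma$ in an \emph{ordered group}, by which we mean an abelian group with a translation-invariant total order.

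\begin{lemma}\label{group}
There are an ordered group $A$, an element $e>0$ of $A$, and a map $\pi:\LL_\np\to A$ such that, for every inequality,
\[
\Bigl(\sum_i a_i\PP(\psi_i)\le c\Bigr)\in\Gamma
\quad\text{iff}\quad
\sum_i a_i\pi(\psi_i)\le ce .
\]
\end{lemma}
\begin{proof}
Let $G$ be the free abelian group on the symbols $\PP(\psi)$ and one further symbol $e$. Call $ce-t\in G$ the \emph{slack} of the inequality $t\le c$. Every element of $G$ is a slack.

Inequalities with the same slack are provably equivalent. Indeed, \ax{Zero} and \ax{Permutation} let us write any two inequalities over a common list of formulas, possibly with repetitions. For each integer $b$, \ax{Dichotomy} and \ax{Permutation} prove $b\PP(\psi)-b\PP(\psi)\le0$. Adding this by \ax{AddIneq} moves an amount $b$ from one occurrence of $\PP(\psi)$ to another. When the slacks agree, such moves turn either inequality into the other.

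So there is a set $C\subseteq G$ such that an inequality is in $\Gamma$ exactly when its slack is in $C$. \ax{AddIneq} gives $C+C\subseteq C$, and \ax{Dichotomy} gives $C\cup-C=G$. In particular $0\in C$, and then \ax{Mono} gives $-e\notin C$. Hence $A=G/(C\cap-C)$ is an ordered group whose nonnegative elements are the classes of members of $C$, and the class of $e$ is positive. Let $\pi(\psi)$ be the class of $\PP(\psi)$. \qed
\end{proof}

As $\Gamma$ contains \ax{Prob}, the map $\pi$ obeys those four axioms, with $e$ in place of $1$. In particular $2\pi(\bot)=\pi(\bot)$ by \ax{Add} and \ax{Dist}, so $\pi(\bot)=0$.

Fix a nonempty finite set of conditionals containing all those in $\varphi$. A \emph{state description} is a conjunction that affirms or denies each of them, in a fixed order. Let $\Delta$ be the set of state descriptions $\delta$ that hold in some machine of $\M^\dagger_\np$, and choose such a machine $\T_\delta$ for each $\delta\in\Delta$. If $\psi$ is $\top$ or a Boolean combination of the fixed conditionals, then
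\begin{equation}\label{split}
\pi(\psi)=\sum_{\delta\in\Delta\,:\,\T_\delta\models\psi}\pi(\delta).
\end{equation}
To see this, split $\pi(\psi)$ by \ax{Add}, one conditional at a time, into the sum of $\pi(\psi\land\delta)$ over all state descriptions $\delta$. Each $\delta$ decides $\psi$. So by \ax{Dist} the summand is $\pi(\delta)$ if $\delta\in\Delta$ and $\T_\delta\models\psi$, and is $\pi(\bot)=0$ otherwise.

To each inequality $\sum_i a_i\PP(\psi_i)\le c$ in $\varphi$, associate the vector $f\in\mathbb{Z}^\Delta$ with
\[
f_\delta=c-\sum_{i\,:\,\T_\delta\models\psi_i}a_i .
\]
By Lemma~\ref{group} and (\ref{split}), applied to the $\psi_i$ and to $\top$,
\begin{equation}\label{test}
\text{the inequality is in }\Gamma\quad\text{iff}\quad\sum_{\delta\in\Delta}f_\delta\,\pi(\delta)\ge0 .
\end{equation}
We next replace the elements $\pi(\delta)$ of $A$ by numbers.

\begin{lemma}\label{signs}
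Let $x=(x_1,\dots,x_d)$ be a tuple in an ordered group, and let $F\subseteq\mathbb{Z}^d$ be finite. There is $w\in\mathbb{Q}^d$ such that $f\cdot w$ and $f\cdot x$ have the same sign (positive, zero or negative) for every $f\in F$.
\end{lemma}
\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. Multiplying an $f$ by a nonzero integer does not change the requirement on $w$. So we may assume that each $f\in F$ is either $(v,0)$ or $(-u,m)$, with $u,v\in\mathbb{Z}^{d-1}$ and one common $m>0$.

Apply the induction hypothesis to $x'=(x_1,\dots,x_{d-1})$, with all the vectors $v$ and all differences of two vectors $u$. We obtain $w'\in\mathbb{Q}^{d-1}$ that gives each $v$ the right sign and orders the numbers $u\cdot w'$ exactly as the elements $u\cdot x'$ are ordered, ties included. Since $\mathbb{Q}$ is dense and has no endpoints, some $q\in\mathbb{Q}$ compares with every $u\cdot w'$ just as $mx_d$ compares with $u\cdot x'$. Take $w=(w',q/m)$. \qed
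\end{proof}

Apply this to $x=(\pi(\delta))_{\delta\in\Delta}$, letting $F$ consist of the vectors $f$ above, the unit vectors and the all-ones vector. Since $\pi(\delta)\ge0$ and $\sum_\delta\pi(\delta)=e>0$, the resulting weights $w_\delta$ are nonnegative and have a positive sum $N$. After clearing denominators, they are integers. It remains to realize these weights by a machine.

\begin{lemma}\label{lottery}
Given $\T_1,\dots,\T_N\in\M^\dagger_\np$, with $N\ge1$ and repetitions allowed, there is $\T\in\M^\dagger$ such that $\PP_\T(\psi)=|\{j:\T_j\models\psi\}|/N$ for all $\psi\in\LL_\np$.
\end{lemma}
\begin{proof}
Fix $k\ge1$ with $2^k\ge N$. The machine $\T$ reads random bits in blocks of $k$, regarding each block as a number in $\{1,\dots,2^k\}$. At the first block with value $j\le N$, it enters the initial state of $\T_j$. This selection needs only finitely many control states and does not use the memory tape. So $j$ depends on $\rr$ alone, is almost surely defined, and is uniformly distributed. Whenever $j$ is defined, $\T$ on $\rr$ has the same outcome as $\T_j$ under every intervention. This gives the formula for $\PP_\T$ and, in the halting case, shows that $\T\in\M^\downarrow$. \qed
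\end{proof}

Apply Lemma~\ref{lottery} to the list containing $w_\delta$ copies of each $\T_\delta$. For an inequality of $\varphi$ with vector $f$, the resulting $\T\in\M^\dagger$ satisfies
\[
c-\sum_i a_i\PP_\T(\psi_i)=\frac1N\sum_{\delta\in\Delta}f_\delta\,w_\delta .
\]
The right side has the sign of $\sum_\delta f_\delta\,\pi(\delta)$. By (\ref{test}), the inequality holds in $\T$ exactly when it is in $\Gamma$. Since $\Gamma$ is maximal consistent and contains $\varphi$, we conclude that $\T\models\varphi$. \qed
\end{proof}

\section{Conclusion and Future Work}
We have proved both cases of Theorem~\ref{main} without determining which formulas of the basic language are satisfiable. The only facts about computation that we needed are that a run can be clocked and that a finite random choice can be made, in each case without auxiliary use of the memory tape. Both constructions work under every intervention, including those that the formula at hand does not mention, as the definitions of the halting classes require. The completeness argument also never uses \ax{Mult}, so that axiom is redundant in both systems.

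One direction for further work is to allow products of probabilities over the same two classes of machines. Lemma~\ref{clock} would still apply. Polynomial constraints, however, can force irrational probabilities \cite{IIMM}, which a finite-state choice with fair bits cannot produce \cite{FPS}. The completeness argument would therefore need a different sampler, as well as a substitute for Lemma~\ref{signs}.

\end{document}
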